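# When the Nuclear Norm Separates: Low-Rank Sparse Clustering of Nearly Coincident Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-Rank Sparse Subspace Clustering (LRSSC) represents a data matrix by itself while minimizing a nuclear norm plus an ℓ₁ norm. In the guarantee of Wang, Xu and Leng, only the ℓ₁ norm separates the subspaces. We strengthen their deterministic theorem so that the nuclear norm contributes too. For $N$ random points on $L$ subspaces of dimension $d$, with polynomially many points per subspace, the program with a free diagonal then clusters exactly up to squared normalized affinity $1-O((L+\log N)/d)$. Random subspaces of $\mathbb R^n$ may have dimension $n-O(L+\log N)$, where the earlier bounds stop at a small fraction of $n$. Neither norm achieves this alone: the nuclear norm fails, and the ℓ₁ norm needs $\exp(cd/(n-d))$ points. With a zero diagonal, we bound the weight of false connections in the same regime, and we obtain exact separation after a fixed re-encoding of the data.

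## 1 Introduction

Subspace clustering asks for the partition of unlabeled points that lie on a union of subspaces. Sparse Subspace Clustering (SSC) [2] and Low-Rank Representation (LRR) [3] solve $X=XC$ with the least ℓ₁ norm and the least nuclear norm, respectively. Luo et al. [4] combined the two penalties for independent subspaces. Wang, Xu and Leng [1] analyzed the combination, under the name LRSSC, for dependent subspaces. They proved that it makes no false connections when an incoherence parameter is small compared with a singular value or an inradius.

Guarantees of this kind need well separated subspaces. For random subspaces, the singular value condition of [1] allows $d=O(n/\log N)$. The SSC bound of Soltanolkotabi and Candès [5] stays below $n/96$ even with dense sampling. For fixed subspaces, the results for SSC, thresholding and greedy methods [5, 6, 7] need normalized affinity $O(1/\sqrt{\log N})$; see [8, Table 1]. The analysis of $K$-subspaces in [8] reaches a constant affinity, at most $1/2$. Li and Gu [9] bound the error rate of thresholding for two subspaces. Algebraic methods [10] need no separation, but fit polynomials of degree $L$. Connectivity inside the clusters is a further issue, which [11] handles by post-processing.

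Our contributions are as follows.

1. Theorem 1 is a deterministic condition that is implied by each of the two conditions in the main theorem of [1].
2. Theorem 2, the main result, gives exact clustering for subspaces whose affinity tends to one. It concerns the program with a free diagonal, and each cluster becomes an almost complete graph.
3. Proposition 1 shows that both SSC and LRR fail on such data.
4. Theorem 3 carries the result over to the zero-diagonal program in two ways.

The certificate in [1] sets the nuclear norm subgradient to zero between clusters. We use those blocks to absorb large correlations. Splitting a certificate into an entrywise small part and a spectrally small part is familiar from robust PCA and planted clique recovery [13, 14]. The new ingredient is a splitting that works for every sufficiently distinct pair of subspaces, including pairs that share almost all their dimensions (Lemma B.3).

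## 2 Problem setup

**Notation.** The matrix $X=[X_1,\dots,X_L]\in\mathbb R^{n\times N}$ has unit columns $x_i$. The $N_\ell$ columns of $X_\ell$ lie in a subspace $\mathcal S_\ell$ of dimension $d_\ell$. We write $X_{\ell,-i}$ for $X_\ell$ without column $i$, and assume that it still spans $\mathcal S_\ell$. The norm $\|\cdot\|$ is Euclidean or spectral, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

The letters $K$ and $c$ denote sufficiently large and sufficiently small absolute constants. The symbol $O(t)$ denotes a scalar, vector or matrix of norm at most an absolute constant times $t$. These implied constants never depend on $K$.

**Method.** The program studied in [1] is
$$\min_C\ \|C\|_*+\lambda\|C\|_1\quad\text{s.t.}\quad X=XC,\quad \operatorname{diag}(C)=0.\tag{1}$$
The last constraint excludes $C=I$. For small $\lambda$ the nuclear norm already does so, and we also consider the form used in [4],
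$$\min_C\ \|C\|_*+\lambda\|C\|_1\quad\text{s.t.}\quad X=XC.\tag{2}$$

**Criteria of success.** A solution has the *Self-Expressiveness Property* (SEP) if it is block diagonal with respect to the clusters. It *clusters exactly* if the connected components of the graph $|C|+|C|^T$ are the clusters.

**Random models.** In the *semi-random model*, the $L\ge2$ subspaces are fixed and have dimension $d\ge2$. Each carries $m$ independent uniform points of its unit sphere, so $N=Lm$. In the *fully random model*, the subspaces are also independent and uniform.

## 3 Theoretical guarantees

### 3.1 The deterministic setup

The dual of (1) for the single cluster $X_\ell$ is
$$\max\ \langle X_\ell,\Lambda_\ell\rangle\quad\text{s.t.}\quad X_\ell^T\Lambda_\ell=Z_\ell+\lambda S_\ell+D_\ell,\quad\|Z_\ell\|\le1,\quad\|S_\ell\|_\infty\le1,\tag{3}$$
with $D_\ell$ diagonal. For program (2), set $D_\ell=0$. Let $\nu_i$ be the column of $\Lambda_\ell$ belonging to $x_i$, and let $\nu_i^*$ be its projection onto $\mathcal S_\ell$.

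**Definition 1** (Reduced incoherence). Numbers $\mu_1,\dots,\mu_L\ge0$ are *reduced incoherences* if there are optimal solutions of (3), and an $N\times N$ matrix $W$ with zero diagonal blocks, such that $\|\bigoplus_\ell Z_\ell+W\|\le1$ and
$$|\langle x_j,\nu_i\rangle-W_{ji}|\le\mu_\ell\|\nu_i^*\|\qquad\text{for all $i$ in cluster $\ell$ and all $j$ outside it.}$$

The minimax subspace incoherence of [1] is the case $W=0$.

**Definition 2** (Thresholded singular value). For $t\ge0$, let
$$\sigma_\ell(t)=\min_i\ \min_{u\in\mathcal S_\ell,\ \|u\|=1}\big\|\big(|X_{\ell,-i}^Tu|-t\big)_+\big\|.$$

**Theorem 1** (Deterministic guarantee). *Consider either (1) or (2), with reduced incoherences $\mu_\ell$. Every solution has SEP if, for each $\ell$,*
$$\mu_\ell\max_{i\text{ in cluster }\ell}\|\nu_i^*\|<\lambda .\tag{4}$$
*A sufficient condition for (4) is*
$$\mu_\ell<\lambda\,\sigma_\ell(\mu_\ell).\tag{5}$$

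**Remark 1** (Comparison with [1]). Let $\sigma$ and $r_0$ be the minima over $i$ of the $d_\ell$-th singular value of $X_{\ell,-i}$ and of the inradius of $\operatorname{conv}(\pm X_{\ell,-i})$. The triangle inequality gives $\sigma_\ell(t)\ge\sigma-t\sqrt{N_\ell}$. Keeping only the largest coordinate gives $\sigma_\ell(t)\ge r_0-t$. Hence each of the two conditions in [1, Theorem 1],
$$\mu(1+\lambda\sqrt{N_\ell})<\lambda\sigma\qquad\text{and}\qquad\mu(1+\lambda)<\lambda r_0,$$
implies (5). The matrix $W$ has no counterpart for SSC, where the column-wise dual condition is already necessary [12].

### 3.2 Randomized results

Condition (5) improves the randomized guarantee of [1] even with $W=0$.

**Corollary 1.** *In the fully random model put $g=N^{12d/n}$, and suppose that*
$$n\ge K\log N,\qquad m\ge Kg^2(d+\log N),\qquad\lambda\ge Kg\sqrt{\frac{d\log N}{nm}}.$$
*With probability at least $1-3/N$, every solution of (1) has SEP.*

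For $d=O(n/\log N)$, the factor $g$ is bounded and we recover the range of $\lambda$ in [1], up to constants. Now let $d=\alpha n$ with a small constant $\alpha$, and suppose that $m\ge N^{1/2}$ and $d\le N^{1/4}$. The estimates of [1] then require $\lambda$ to be bounded below. Corollary 1 lets it decay as a power of $N$.

A nonzero $W$ gives much more. Call the subspaces *$\delta$-separated* if the principal angles of every pair satisfy
$$\sum_{a=1}^d\sin^2\theta_a\ge\delta d .$$
Equivalently, every squared normalized affinity is at most $1-\delta$. Two such subspaces can share $(1-\delta)d$ dimensions.

**Theorem 2** (Nearly coincident subspaces). *In the semi-random model, suppose that the subspaces are $\delta$-separated and that*
$$\delta d\ge K(L+\log N),\qquad m\ge K(d/\delta)^4\log N,\qquad\lambda=\frac{300\sqrt d}{\delta m}.\tag{6}$$
*With probability at least $1-1/N$, program (2) has a unique solution $C^\circ$, and $C^\circ$ has SEP. Each diagonal block has rank $d$ and at most $d-1$ zeros in each row. In particular, $C^\circ$ clusters exactly.*

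Any $\delta$ that is below the true separation and meets the first two conditions may be used. The theorem therefore covers an interval of weights $\lambda$.

**Corollary 2** (Small codimension). *In the fully random model, suppose that*
$$\min(d,n-d)\ge K(L+\log N),\qquad m\ge K\Big(\frac{dn}{n-d}\Big)^4\log N.$$
*Choose $\lambda$ as in (6) with $\delta=(n-d)/(2n)$. Then the conclusion of Theorem 2 holds with probability at least $1-2/N$.*

Both norms are needed in this regime.

**Proposition 1** (Failure of SSC and LRR). *In the semi-random model, suppose that $\dim(\mathcal S_1\cap\mathcal S_2)=d-q$ with $q\ge1$, and that $d<m\le\exp(cd/q)$. With probability at least $1-Ke^{-cq}$, no solution of SSC has SEP. Almost surely, the solution of LRR does not have SEP.*

**Example 1.** Take $L=\lfloor d^{1/3}\rfloor$ random subspaces in dimension $n=d+\lceil\sqrt d\rceil$, with $d$ large. Program (2) clusters exactly from $m=d^7$ points per subspace. SSC makes false connections, with high probability, at every sample size $d<m\le\exp(c\sqrt d)$.

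## 4 The zero-diagonal constraint

We now return to program (1) under the conditions of Theorem 2. Let $C_{\rm off}$ be the part of $C$ outside the diagonal blocks, and put
$$\omega=\frac{L}{\delta d}+\Big(\frac d\delta\Big)^2\sqrt{\frac{\log N}{m}}.$$

**Theorem 3.** *Under the hypotheses of Theorem 2, both statements below hold with probability at least $1-1/N$.*

*(a) Every solution $C$ of (1) satisfies $\|C_{\rm off}\|_1=O(\omega)\|C\|_1$.*

*(b) Program (1), applied to $X\otimes Q$ with weight $\lambda/(s(s+1))$, has the unique solution $C^\circ\otimes H$, which has SEP. Here $s$ is the power of two in $[d^2,2d^2)$. The matrices $Q$ and $H\neq0$ are explicit, depend only on $s$, and have size polynomial in $s$.*

Part (a) bounds the relative violation of SEP, the soft criterion used in the experiments of [1]. In Example 1 the bound is $O(d^{-1/6})$. In part (b), the re-encoding preserves unit norms, normalized affinities and the ratio $d/n$. The graph of Theorem 2 can be read off the solution.

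## 5 Conclusion and future work

The nuclear norm was added to SSC to make the graph denser. It can also separate subspaces that SSC cannot.

Theorem 2 pays for this with more samples and fewer subspaces than [1] allows. Corollary 1 continues to cover many well separated subspaces with few samples. We have not optimized the exponent 4 in (6). We also do not prove exact SEP for program (1) on the unmodified data in the regime of Theorem 2; there we have only Theorem 3(a).

---

The proofs occupy three sections. Section A treats the deterministic result. Section B constructs the solution and the certificate for Theorem 2. Section C proves the remaining statements. A table of symbols follows the references.

## A Proof of Theorem 1 (the deterministic result)

### A.1 Optimality condition

The following is a form of [1, Lemma A.1.2].

**Lemma A.1.** *Suppose that $X^T\Lambda=Z+\lambda S+D$, where $\|Z\|\le1$, $\|S\|_\infty\le1$, and $D$ is diagonal (zero for program (2)). Suppose that some feasible matrix has objective value $\langle X,\Lambda\rangle$. Then that matrix is optimal, and every solution vanishes wherever $|S_{ji}|<1$.*

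*Suppose further that $Z=Z_0+W$, where $Z_0$ is a partial isometry, $Z_0^TW=0$, $WZ_0^T=0$ and $\|W\|<1$. Then the column and row spaces of every solution lie in those of $Z_0$.*

*Proof.* Every feasible $C$ satisfies
$$\langle X,\Lambda\rangle=\langle Z,C\rangle+\lambda\langle S,C\rangle\le\|C\|_*+\lambda\|C\|_1 .$$
A solution must have equality in both terms, which gives the first claim. Equality in the first term means $u^TZv=1$ for each singular pair $(u,v)$ of $C$ with positive singular value. Since $\|W\|<1$, this places $u$ and $v$ in the column and row spaces of $Z_0$. □

### A.2 Dual separation condition

Let $C$ be the direct sum of solutions for the individual clusters, and let $\Lambda=[\Lambda_1,\dots,\Lambda_L]$. By strong duality, $C$ has objective value $\langle X,\Lambda\rangle$. Take $Z=\bigoplus Z_\ell+W$ and $D=\bigoplus D_\ell$. Let $S$ equal $S_\ell$ on the diagonal blocks and $(X^T\Lambda-W)/\lambda$ elsewhere. Under (4), the latter entries have modulus below one, so Lemma A.1 gives SEP.

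It remains to derive (4) from (5). In column $i$ of the constraint in (3), discard entry $i$. This removes $D_\ell$ and leaves
$$\big\|\big(|X_{\ell,-i}^T\nu_i^*|-\lambda\big)_+\big\|\le\|Z_\ell e_i\|\le1 .$$
Suppose that $\mu_\ell\|\nu_i^*\|\ge\lambda$. Since $\sigma_\ell$ is nonincreasing, the left side is at least
$$\|\nu_i^*\|\,\sigma_\ell(\lambda/\|\nu_i^*\|)\ge(\lambda/\mu_\ell)\,\sigma_\ell(\mu_\ell)>1,$$
a contradiction. □

## B Proof of Theorem 2 (the randomized result)

Write $X_\ell=O_\ell A_\ell$, where $O_\ell$ is an orthonormal basis of $\mathcal S_\ell$. The columns of $A_\ell$ are independent and uniform on $\mathbb S^{d-1}$. For such a vector $a$ and a unit vector $w$, let $c_d=\mathbb E|\langle a,w\rangle|$. Then
$$(2d)^{-1/2}\le c_d\le d^{-1/2},\qquad\mathbb E[\operatorname{sgn}\langle a,w\rangle\,a]=c_dw.$$
Define
$$\tau=\lambda mc_d,\qquad r=\sqrt{d/m},\qquad\varepsilon=\sqrt{d\log N/m},\qquad\eta=\tau\varepsilon\sqrt d .$$
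From (6),
$$200/\delta\le\tau\le300/\delta,\qquad\varepsilon\sqrt d\le\eta\le300\,\omega\delta/d,\qquad r^2\tau=\lambda dc_d.\tag{B.1}$$
Increasing $K$ makes $\omega$ as small as we wish. The same then holds for $\tau\eta=O(\omega/d)$.

### B.1 Probabilistic estimates

We use two standard facts; see [16, Chapters 2–4].

**(H)** Let $\varphi$ be a fixed function with $|\varphi|\le2$. With probability at least $1-N^{-10d}$, a sum of at most $m$ independent copies of $\varphi(a)a$ is within $O(\sqrt{m\log N})=O(\varepsilon mc_d)$ of its mean. This is Hoeffding's inequality on a $\frac12$-net of size $5^d$, since $\langle a,u\rangle$ has sub-Gaussian norm $O(d^{-1/2})$.

**(Q)** If $0\preceq\Xi\preceq I$ has trace $q$, then $|a^T\Xi a-q/d|\le q/(4d)$ with probability at least $1-4e^{-cq}$. To see this, write $a$ as a normalized Gaussian vector and apply Bernstein's inequality to the numerator and the denominator.

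Fix a cluster, with $A=[a_1,\dots,a_m]$ and $\Sigma=r^2AA^T$. Almost surely, any $d$ of the $a_i$ are linearly independent. Say that $s\in[-1,1]^m$ *agrees with* $w$ if $s_i=\operatorname{sgn}\langle w,a_i\rangle$ whenever $\langle w,a_i\rangle\ne0$. Uniform estimates like part (b) below are familiar from one-bit compressed sensing [15].

**Lemma B.1.** *Fix $h\in[\varepsilon/\sqrt d,1/\sqrt d]$. The following hold with probability at least $1-N^{-5}$.*

*(a) $\Sigma=I+O(\varepsilon)$.*

*(b) Whenever $s$ agrees with some $w\ne0$, we have $As=mc_d(w/\|w\|+O(\varepsilon))$. Moreover, $\|As\|\le mc_d(1+O(\varepsilon))$ for every $s\in[-1,1]^m$.*

*(c) For every $i$, the set $I_i=\{j:|\langle a_i,a_j\rangle|\le h\}$ has size $O(mh\sqrt d)$, and $\sum_{j\in I_i}|\langle a_j,u\rangle|=O(mh)$ for every unit $u$.*

*Proof.* Part (a) is the covariance estimate [16, Theorem 4.6.1].

For (b), consider the at most $2m^{d-1}$ unit vectors $w'$ that are orthogonal to $d-1$ of the points. Condition on those points, apply (H) to the others, and take a union bound. For all such $w'$ we get
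$$\sum_i\operatorname{sgn}\langle w',a_i\rangle\,a_i=mc_d(w'+O(\varepsilon)).$$
Given $s$ and $w$, define $\tilde s$ by changing $s_i$ to $1$ at the at most $d-1$ indices where $\langle w,a_i\rangle=0$. The pointed cone $\{y:\tilde s_i\langle y,a_i\rangle\ge0\ \forall i\}$ contains $w$. Each of its extreme rays is spanned by one of the vectors $w'$, whose sign pattern differs from $s$ in at most $2d$ places.

Since $d\le\sqrt{m\log N}$, the vector $z=As/(mc_d)$ is within $O(\varepsilon)$ of each of these unit generators. In particular $\|z\|=1+O(\varepsilon)$. A positive multiple of $w$ is a convex combination of the generators, so $z=w/\|w\|+O(\varepsilon)$. The second claim follows because $\langle w,As\rangle$ is largest when $s$ agrees with $w$.

For (c), condition on $a_i$. Each $j\neq i$ belongs to $I_i$ with probability at most $h\sqrt d$. Given that it does, the mean of $|\langle a_j,u\rangle|$ is at most $h+(d-1)^{-1/2}$. Hoeffding's inequality bounds the deviations of both sums by $O(\sqrt{m\log N})=O(mh)$, for all $i$ and all $u$ in a $\frac12$-net. The second sum is a seminorm in $u$, so the net suffices. □

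The next lemma says that a sign matrix is spectrally close to its linear part. Put $k_p(t)=\operatorname{sgn}t-pc_pt$.

**Lemma B.2.** *Let $d/2\le p\le d$, and let $y_1,\dots,y_m,y_1',\dots,y_m'$ be independent and uniform on $\mathbb S^{p-1}$. With probability at least $1-N^{-10}$, the matrices $[k_p(\langle y_j,y_i'\rangle)]$ and $[k_p(\langle y_j,y_i\rangle)]$ both have norm $O(md^{-3/2})$.*

*Proof.* The integral operator with kernel $\operatorname{sgn}\langle y,y'\rangle$ annihilates the even spherical harmonics. On harmonics of odd degree $j$ it has eigenvalue $\gamma_j$, where $\gamma_1=c_p$ and $\gamma_{j+2}=-\frac{j}{j+p}\gamma_j$. These are the multipliers of the hemispherical transform [18, §3.4]. Subtracting $pc_p\langle y,y'\rangle$ removes degree one. So the operator with kernel $k_p$ has norm $c_p/(p+1)\le p^{-3/2}$, and each function $k_p(\langle y,\cdot\rangle)$ has $L^2$ norm at most one.

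We use Oliveira's inequality [17, Lemma 1]. For i.i.d. vectors in a separable Hilbert space with $\|Y\|\le M$ and $\|\mathbb EYY^*\|\le1$,
$$\Pr\Big(\Big\|\frac1b\sum_{i\le b}Y_iY_i^*-\mathbb EYY^*\Big\|\ge t\Big)\le(2b)^2\exp\Big(-\frac{bt^2}{16M^2+8M^2t}\Big).$$
After rescaling, for $b\le N$ this gives $\|\sum_{i\le b}Y_iY_i^*\|=O(b\|\mathbb EYY^*\|+M^2\log N)$ with probability at least $1-N^{-20}$.

Take two independent samples of size at most $b$. First apply the inequality to the functions $k_p(\langle y_j,\cdot\rangle)$. Their Gram matrix has norm $O(bp^{-3}+\log N)$. Given the $y_j$, the columns of the kernel matrix are i.i.d., have squared norm at most $4bp$, and have this Gram matrix as their second moment. A second application bounds the norm of the kernel matrix by
$$O\big(bd^{-3/2}+\sqrt{bd\log N}\big).$$
With $b=m\ge d^4\log N$, this proves the first claim.

For the second, halve the index set recursively. At depth $t$, the blocks joining sibling sets have size $O(m2^{-t})$ and occupy disjoint rows and columns. Each involves two independent samples. Apply the last bound to all $O(m)$ blocks and sum over $t$. The diagonal adds $O(\sqrt d)$. □

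We come to the splitting used between clusters.

**Lemma B.3.** *Let $T$ be a fixed $d\times d$ matrix with $\|T\|\le1$ and $\|T\|_F^2\le(1-\delta)d$. Let $A$ and $A'$ be independent samples. With probability at least $1-N^{-4}$,*
$$dc_d\,A^TTA'=F+R,\qquad\|F\|_\infty\le1-\delta/50,\qquad\|R\|=O(md^{-3/2}),$$
*and every column of $AR$ and of $A'R^T$ has norm $O(\varepsilon mc_d)$.*

*Proof.* Put $q=\lfloor\delta d/8\rfloor$ and $p=d-q$. The singular values of $T$ lie in $[0,1]$, and their sum is at most $(d+\|T\|_F^2)/2\le p$. The vertices of the polytope $\{t:\|t\|_\infty\le1,\ \|t\|_1\le p\}$ have $p$ entries equal to $\pm1$ and the rest zero. By Carathéodory's theorem, $T=\sum_J\pi_JJ$ is a convex combination of at most $d+1$ partial isometries of rank $p$.

Let $\kappa=dc_d/(pc_p)$. Since $c_d=c_p\mathbb E\|Ja\|\le c_p\sqrt{p/d}$, we have $\kappa\le\sqrt{d/p}$. Define
$$f(x,y)=\kappa\sum_J\pi_J\,\|J^Tx\|\,\|Jy\|\operatorname{sgn}(x^TJy),\qquad F_{ji}=f(a_j,a_i').$$

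*Entries of $F$.* By Cauchy–Schwarz,
$$f(x,y)^2\le\kappa^2\Big(x^T\sum_J\pi_JJJ^Tx\Big)\Big(y^T\sum_J\pi_JJ^TJy\Big).$$
Each of the two matrices has the form $I-\Xi$, with $0\preceq\Xi\preceq I$ and $\operatorname{tr}\Xi=q$. Put $z=q/d\in[\delta/10,1/8]$. By (Q) and (6), both quadratic forms are at most $1-3z/4$ at all sample points. Hence
$$\|F\|_\infty\le\frac{1-3z/4}{\sqrt{1-z}}\le1-\frac z5\le1-\frac\delta{50}.$$

*Norm of $R$.* For uniform $x$ and $y$, the vectors $\hat x=J^Tx/\|J^Tx\|$ and $\hat y=J^TJy/\|Jy\|$ are uniform on the unit sphere of the row space of $J$. Moreover,
$$dc_d\,x^TTy-f(x,y)=-\kappa\sum_J\pi_J\|J^Tx\|\,\|Jy\|\,k_p(\langle\hat x,\hat y\rangle).$$
So $-R/\kappa$ is an average of matrices from Lemma B.2, multiplied on both sides by diagonal contractions. This bounds $\|R\|$.

*Columns.* The length of $J^TJy$ is independent of its direction and has second moment $p/d$. The other component of $y$ is symmetric given $J^TJy$. Therefore
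$$\mathbb E_y[f(x,y)\,y]=\kappa\,\frac pd\,c_p\sum_J\pi_JJ^Tx=c_dT^Tx,$$
and likewise $\mathbb E_x[f(x,y)\,x]=c_dTy$. By (H) and Lemma B.1(a),
$$ARe_i=mc_d\,\Sigma Ta_i'-\sum_jf(a_j,a_i')a_j=O(\varepsilon mc_d).$$
The same argument applies to $A'R^T$. A union bound finishes the proof. □

We now assume the conclusions of Lemmas B.1 and B.2 for every cluster. We also assume Lemma B.3 for every pair $k\ne\ell$, with $T=O_k^TO_\ell$. Together these events have probability at least $1-1/N$. We use $h=K_1\eta$, with an absolute constant $K_1\ge1$ supplied by Lemma B.4. That lemma does not use Lemma B.1(c).

### B.2 Constructing the solution

Fix a cluster. The matrix $V=rA^T\Sigma^{-1/2}$ has orthonormal columns, and its rows are $v_j=r(a_j+O(\varepsilon))$. Let $B\in\mathbb R^{m\times d}$ solve
$$\min_B\ \|B\|_*+\lambda\|BV^T\|_1\quad\text{s.t.}\quad V^TB=I .$$
Our candidate is $C_\ell=BV^T$. It has rank $d$ and satisfies $X_\ell C_\ell=X_\ell$.

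Put $G=(B^TB)^{1/2}$ and $U=BG^{-1}$. Since $B$ has full column rank, $U$ is the gradient of the nuclear norm at $B$. So there are a subgradient $S$ of $\|\cdot\|_1$ at $C_\ell$ and a $d\times d$ matrix $M$ with
$$U+\lambda SV=VM.\tag{B.2}$$

**Lemma B.4.** *We have $\|B-V\|_F=O(\eta)$ and $\|U-V\|=O(\eta)$. The rows $b_j$ of $B$ and $u_j$ of $U$ satisfy*
$$0<\|b_j\|\le2r,\qquad\|u_j\|\le2r,\qquad\Big\|\Sigma^{-1/2}\frac{b_j}{\|b_j\|}-a_j\Big\|\le K_1\eta .$$

*Proof.* A subgradient $s$ of $\|\cdot\|_1$ at $Vb$ agrees with $\Sigma^{-1/2}b$. By Lemma B.1(a) and (b),
$$\lambda V^Ts=r\tau\big(b/\|b\|+O(\varepsilon)\big)\ \text{ if }b\ne0,\qquad\|\lambda V^Ts\|\le r\tau(1+O(\varepsilon))\ \text{ always.}\tag{B.3}$$

*Frobenius estimate.* Let $E=B-V$, so that $V^TE=0$ and $G^2=I+E^TE$. Let $\bar S=\operatorname{sgn}(VV^T)$. Applying (B.3) to each row gives $\|\lambda\bar SV-\tau V\|_F=O(\eta)$. Monotonicity of subgradients gives $\langle S-\bar S,EV^T\rangle\ge0$. Pairing (B.2) with $E$, we find
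$$\frac{\|E\|_F^2}{\sqrt{1+\|E\|_F^2}}\le\operatorname{tr}(G^{-1}E^TE)=-\lambda\langle SV,E\rangle\le-\langle\lambda\bar SV-\tau V,E\rangle=O(\eta)\|E\|_F .$$
As $\eta$ is small, $\|E\|_F=O(\eta)$. Consequently $G=I+O(\eta)$ and $U=V+O(\eta)$.

*The multiplier.* Write row $j$ of $\lambda SV$ as $r\tau z_j$. By (B.3), $\|rz_j-v_j\|=O(\|b_j-v_j\|+r\varepsilon)$, whether or not $b_j$ vanishes. Summing squares gives $\|\lambda SV-\tau V\|_F=O(\tau\eta)$. Multiplying (B.2) by $V^T$ then gives $M=(1+\tau)I+O(\tau\eta)$.

*The rows.* Row $j$ of (B.2) now reads
$$G^{-1}b_j+r\tau z_j=(1+\tau)ra_j+O(r\tau\eta).$$
If $b_j=0$, the left side has norm at most $r\tau(1+O(\varepsilon))$. This is impossible, because $\tau\eta$ is small. So $z_j=\hat b_j+O(\varepsilon)$, where $\hat b_j=b_j/\|b_j\|$. Taking the inner product with $\hat b_j$ gives $\|b_j\|\le2r$, and $G\succeq I$ gives $\|u_j\|\le2r$. The equation becomes
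$$(\|b_j\|+r\tau)\hat b_j=(1+\tau)ra_j+O(r\tau\eta).$$
Thus $\hat b_j=a_j+O(\eta)$, which proves the last claim. □

### B.3 Constructing dual certificates

**Inside a cluster.** By Lemma B.4, $S$ can differ from $\operatorname{sgn}(A^TA)$ only where $|\langle a_i,a_j\rangle|\le h$. Lemma B.1(c) bounds the absolute row and column sums of the difference, and hence its norm, by $O(m\eta\sqrt d)$. Together with Lemma B.2 and (B.1), this gives
$$\lambda\|S-dc_dA^TA\|=O(\tau\eta d+\tau/d)=O(\omega).\tag{B.4}$$
Lemma B.1(b) and (c) also give, for each column,
$$\lambda ASe_i=\tau\big(a_i+O(\eta\sqrt d)\big).\tag{B.5}$$

Define
$$W_{\ell\ell}=-\lambda(I-VB^T)S(I-VV^T).$$
Then $W_{\ell\ell}V=0$. Also $U^TW_{\ell\ell}=0$, because $U^TV=G^{-1}$. Since $A(I-VV^T)=0$, estimate (B.4) gives $\|W_{\ell\ell}\|=O(\omega)$. By (B.2),
$$Y_\ell:=UV^T+W_{\ell\ell}+\lambda S=VMV^T+\lambda VB^TS(I-VV^T).$$
The columns of $Y_\ell$ lie in the range of $V$. Hence $Y_\ell=X_\ell^T\Lambda_\ell$ with $\Lambda_\ell=r^2O_\ell\Sigma^{-1}AY_\ell$.

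We estimate the three terms of $AY_\ell e_i$. Since $\|A\|\le2/r$, the first is $AUv_i=a_i+O(\eta)$. For the second, note that
$$\|W_{\ell\ell}e_i\|=O(\lambda\sqrt m+\lambda\|SV\|r)=O(\tau r),\qquad AW_{\ell\ell}=r^{-1}\Sigma^{1/2}(V-U)^TW_{\ell\ell}.$$
So $AW_{\ell\ell}e_i=O(\tau\eta)$. The third term is (B.5). The columns of $\Lambda_\ell$ therefore satisfy
$$\nu_i=r^2(1+\tau)\big(x_i+O(\eta\sqrt d)\big).\tag{B.6}$$

**Between clusters.** Restore the cluster subscripts, fix $k\ne\ell$, and put $\beta=1+1/\tau$. By (B.6), (B.1) and Lemma B.3,
$$X_k^T\Lambda_\ell=\lambda\beta(F+R+F'),\qquad\|F'\|_\infty=O(\eta d)=O(\omega\delta).$$
Define
$$W_{k\ell}=\lambda\beta(I-U_kU_k^T)R(I-V_\ell V_\ell^T),\qquad S_{k\ell}=(X_k^T\Lambda_\ell-W_{k\ell})/\lambda .$$
Then $\|W_{k\ell}\|=O(\lambda md^{-3/2})=O(1/(\delta d))$, and
$$S_{k\ell}/\beta=F+F'+U_kU_k^TR+RV_\ell V_\ell^T-U_kU_k^TRV_\ell V_\ell^T .$$

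We bound the last three terms entrywise. By Lemma B.3, the columns of $V_k^TR$ and the rows of $RV_\ell$ have norm $O(r\varepsilon mc_d)=O(\varepsilon\sqrt m)$. Each column of $R$ has norm at most $dc_d\|A_k\|+\sqrt m=O(\sqrt m)$. Since $U_k=V_k+O(\eta)$, the columns of $U_k^TR$ have norm $O(\eta\sqrt m)$. Also $\|RV_\ell\|_F=O(\varepsilon m)$.

The rows of $U_k$ and $V_\ell$ have norm $O(r)$. The three terms therefore have entries of size $O(\eta\sqrt d)$, $O(\varepsilon\sqrt d)$ and $O(\varepsilon d)$. All of these are $O(\omega\delta)$, so
$$\|S_{k\ell}\|_\infty\le\Big(1+\frac\delta{200}\Big)\Big(1-\frac\delta{50}\Big)+O(\omega\delta)\le1-\frac\delta{100}.\tag{B.7}$$

### B.4 Optimality and graph connectivity

From now on let $U=\bigoplus U_\ell$, $V=\bigoplus V_\ell$ and $C^\circ=\bigoplus C_\ell$. Assemble $\Lambda$, $W$ and $S$ from their blocks. The norm of $W$ is at most $\max\|W_{\ell\ell}\|+L\max_{k\ne\ell}\|W_{k\ell}\|$. We obtain
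$$X^T\Lambda=UV^T+W+\lambda S,\qquad U^TW=0,\qquad WV=0,\qquad\|W\|=O(\omega)<1.\tag{B.8}$$
Pairing with $C^\circ$ gives $\langle X,\Lambda\rangle=\|C^\circ\|_*+\lambda\|C^\circ\|_1$.

By Lemma A.1 and (B.7), $C^\circ$ is optimal, and every solution is block diagonal with blocks $U_\ell G'_\ell V_\ell^T$. Feasibility forces $V_\ell^TU_\ell G_\ell'=I$, so $G'_\ell=G_\ell$. This proves uniqueness.

Row $j$ of $C_\ell$ has entries $\langle b_j,v_i\rangle$ with $b_j\ne0$. By general position, at most $d-1$ of them vanish. Since $m>2d$, any two rows have a common nonzero position, so each cluster is connected. □

## C Other results and proofs

### C.1 Proof of Corollary 1

Take $W=0$, and choose each $\Lambda_\ell$ as a function of $X_\ell$ with columns in $\mathcal S_\ell$. A point outside cluster $\ell$ is uniform on $\mathbb S^{n-1}$ and independent of $\Lambda_\ell$. Recall the cap bound $\Pr(|\langle x,u\rangle|>t)\le2e^{-nt^2/2}$. It shows that $\mu=\sqrt{6\log N/n}\le1/4$ is a reduced incoherence for all clusters, with probability at least $1-2/N$.

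We bound $\sigma_\ell(\mu)$ by the small-ball method [19]. Let $\psi(t)=(|t|-\mu)_+$. On $|t|\le1/2$, the density of $\langle a,u\rangle$ is at least $c\sqrt d\,e^{-dt^2}$. Integrating over $\frac1{8\sqrt d}\le t-\mu\le\frac1{4\sqrt d}$ gives
$$\mathbb E\psi(\langle a,u\rangle)\ge ce^{-2d\mu^2}/\sqrt d=c/(g\sqrt d).$$

Consider $\sup_{\|u\|=1}\big|\sum_j(\psi(\langle a_j,u\rangle)-\mathbb E\psi)\big|$. By symmetrization and contraction, its mean is at most $4\sqrt m$. It is $\sqrt m$-Lipschitz in $A$ for the Frobenius norm. By concentration on a product of spheres, it is $O(\sqrt{m(d+\log N)/d})$ with probability at least $1-N^{-2}$.

The assumption on $m$ now gives $\sum_{j\ne i}\psi(\langle a_j,u\rangle)\ge cm/(g\sqrt d)$ for all $i$ and $u$. By Cauchy–Schwarz, $\sigma_\ell(\mu)\ge c\sqrt{m/d}/g$. The assumption on $\lambda$ implies (5). □

### C.2 Proof of Corollary 2

We have $\sum_a\sin^2\theta_a=\|\operatorname{Proj}_{\mathcal S_k^\perp}O_\ell\|_F^2$. Take $O_\ell$ to be a uniform orthonormal frame. Apply (Q) in dimension $n$, with $\Xi=\operatorname{Proj}_{\mathcal S_k^\perp}$, to each of its columns. A union bound shows that the subspaces are $\frac{n-d}{2n}$-separated with probability at least $1-1/N$. Since $\delta d\ge\min(d,n-d)/4$, Theorem 2 applies. □

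### C.3 Proof of Proposition 1

The solution of LRR is the projection onto the row space of $X$ [3], and here its rank is below $Ld$. Every feasible block diagonal matrix has rank at least $Ld$. This proves the claim about LRR.

For SSC, fix a point $x$ of cluster 1, and let $m_0=m-1$. Let $\Phi(t)=\Pr(|\langle a,u\rangle|>t)$, where $a$ is uniform on $\mathbb S^{d-1}$ and $u$ is a unit vector.

*Step 1: the dual vector inside the cluster.* The dual of the ℓ₁ problem maximizes $\langle x,\nu\rangle$ over $\nu\in\mathcal S_1$, subject to $|\langle x_j,\nu\rangle|\le1$ for the other $m_0$ points. We use the counting argument of Campi and Garatti [20].

For a set $I$ of $d$ constraints, let $\nu_I$ be the maximizer under those constraints alone. It is almost surely unique, with exactly those $d$ constraints active. Almost surely, exactly one $\nu_I$ is feasible for all constraints, and it is the unique optimum $\nu^*$. This holds for any number of points that is at least $d$.

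A fresh point violates $\nu_I$ with probability $p_I=\Phi(1/\|\nu_I\|)$. With $4m_0$ points, we therefore have
$$\binom{4m_0}d\,\mathbb E(1-p_I)^{4m_0-d}=1 .$$
For $p_0=d/(16m_0)$, this gives $\Pr(p_I\le p_0)\le e^{d/2}/\binom{4m_0}d$. A union bound over the $\binom{m_0}d$ sets of the actual sample yields
$$\Pr\big(\Phi(1/\|\nu^*\|)\le p_0\big)\le4^{-d}e^{d/2}\le e^{-d/2}.$$
Assume from now on that $t=1/\|\nu^*\|$ satisfies $\Phi(t)>p_0$.

*Step 2: its extensions.* Let $\mathcal W$ be the set of vectors in $\mathcal S_2$ that have the same projection as $\nu^*$ onto $\mathcal S_1\cap\mathcal S_2$. This is an affine space of dimension $q$. The direction of $\nu^*$ is uniform. By (Q), with probability at least $1-4e^{-cq}$, every $w\in\mathcal W$ has $1/\|w\|\le(1+\gamma)t$, where $\gamma=2q/d$.

Put $t_1=2\sqrt{\log m/d}\le1/4$. Then $\Phi(t_1)\le2/m^2\le p_0/2$. The density of $\langle a,u\rangle$ at $z$ is proportional to $(1-z^2)^{(d-3)/2}$. For $0\le z\le t_1$, replacing $z$ by $(1+\gamma)z$ multiplies it by at least $1-6\gamma\log m\ge1/2$. Hence
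$$\Phi((1+\gamma)t)\ge\tfrac12\big(\Phi(t)-\Phi(t_1)\big)\ge\frac d{64m}.$$
Each fixed $w\in\mathcal W$ is thus violated by a random point of cluster 2 with probability at least $d/(64m)$.

*Step 3: no extension is feasible.* Suppose that an SSC solution represents $x$ within cluster 1. Then a dual optimum of the full problem projects to $\nu^*$ on $\mathcal S_1$. Its projection onto $\mathcal S_2$ lies in the polytope
$$\{w\in\mathcal W:|\langle x_j,w\rangle|\le1\text{ for all $j$ in cluster 2}\}.$$
If this polytope is nonempty, it has a vertex determined by $q$ signed points. There are at most $(2m)^q$ choices. Given a choice, the other $m-q$ points are independent of the vertex. So the polytope is nonempty with probability at most
$$(2m)^q\big(1-d/(64m)\big)^{m-q}\le e^{-d/200},$$
where we used $q\log m\le cd$. Adding the three failure probabilities completes the proof. □

### C.4 Proof of Theorem 3(a)

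We work on the event of Section B. Let $v^\circ=\langle X,\Lambda\rangle$ be the optimal value of (2). By (B.6), $\tau Ld/2\le v^\circ\le2\tau Ld$.

*An upper bound.* Let $D$ be the diagonal part of $C^\circ$. By Lemma B.4 its entries lie in $(0,3r^2]$, and its trace is $Ld$. The matrix $(C^\circ-D)(I-D)^{-1}$ is feasible for (1). Since $r^2\tau=O(\omega)$, every solution $C$ of (1) satisfies
$$\|C\|_*+\lambda\|C\|_1\le\frac{v^\circ+Ld}{1-3r^2}\le v^\circ+Ld+O(\omega Ld).\tag{C.1}$$

*Two lower bounds.* Let $\Lambda^0$ have blocks $r^2O_\ell\Sigma_\ell^{-1}A_\ell$. Then $\langle X,\Lambda^0\rangle=Ld$, and the diagonal blocks of $X^T\Lambda^0$ are $V_\ell V_\ell^T$. By Lemmas B.1(a) and B.3, each remaining block is $(\lambda/\tau)(F+R+F'')$, with $\|F''\|_\infty=O(\varepsilon\sqrt d)\le\delta/50$. Thus
$$X^T\Lambda^0=VV^T+W^0+\lambda S^0 .$$
Here $\|W^0\|=O(L/d)=O(\omega)$, the matrix $S^0$ vanishes on the diagonal blocks, and $\|S^0\|_\infty\le1/\tau\le\delta/200$.

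Pair $C$ with $X^T(\Lambda-\Lambda^0)$. Using (B.7), (B.8) and $\|U-V\|=O(\omega)$, we get
$$v^\circ-Ld\le O(\omega)\|C\|_*+\lambda\|C\|_1.\tag{C.2}$$
Next pair $C$ with $X^T(\Lambda+\Lambda^0)-I$. Since $\operatorname{tr}C=0$ and $\|2VV^T-I\|=1$,
$$v^\circ+Ld\le(1+O(\omega))\|C\|_*+\lambda\|C\|_1-\frac{\lambda\delta}{200}\|C_{\rm off}\|_1.\tag{C.3}$$

Inequalities (C.1) and (C.2) give $\|C\|_*\le3Ld$ and $\lambda\|C\|_1\ge\tau Ld/3$. Then (C.1) and (C.3) give $\lambda\delta\|C_{\rm off}\|_1=O(\omega Ld)$. Since $\tau\delta\ge200$, the claim follows. □

### C.5 Proof of Theorem 3(b)

*The encoding.* The construction resembles that of mutually unbiased bases from spreads [21]. Let $\mathcal G$ be the additive group of $2\times2$ matrices over the field $\mathbb F_s$. Each of the $s+1$ directions $u$ in $\mathbb F_s^2$ gives two subgroups of order $s^2$:
$$\{uv^T:v\in\mathbb F_s^2\}\qquad\text{and}\qquad\{vu^T:v\in\mathbb F_s^2\}.$$
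Distinct subgroups of the same kind meet only in zero. Subgroups of different kinds share exactly $s$ elements.

Each such subgroup $\mathcal Y$ defines an orthonormal basis of $\mathbb R^{\mathcal G}$. To obtain it, translate each $\pm1$-valued character of $\mathcal Y$ to each coset, extend by zero, and divide by $s$. By orthogonality of characters, vectors from the bases of $\mathcal Y$ and $\mathcal Y'$ have inner product $0$ or $\pm|\mathcal Y\cap\mathcal Y'|/s^2$.

Let $Q_1$ and $Q_2$ collect the bases of the two kinds, so that $Q_1Q_1^T=Q_2Q_2^T=(s+1)I$. Define
$$Q=[Q_1,Q_2],\qquad\Pi=\frac{Q_1^TQ_1\oplus Q_2^TQ_2}{s+1},\qquad H=\frac{Q^TQ}{s+1}-\Pi,\qquad\Pi_0=\Pi-\frac{I-\Pi}s .$$
Then $\Pi$ is an orthogonal projection, and
$$H^2=\Pi,\qquad H\Pi=H,\qquad QH=Q,\qquad H=\frac{\operatorname{sgn}H}{s(s+1)},\qquad\|\Pi_0\|_\infty\le s^{-3}.$$
The matrix $H$ is supported on the two off-diagonal blocks, and $\Pi_0$ on the two diagonal blocks. In particular, $C^\circ\otimes H$ is feasible for $X\otimes Q$ and has zero diagonal.

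*The certificate.* Let $Y=X^T\Lambda$. By (B.6) and (B.1),
$$\|Y\|_\infty\le2r^2\tau\le2\lambda\sqrt d,\qquad\|Y\|\le N\|Y\|_\infty\le2\tau Ld<d^2\le s.$$
Put $\lambda'=\lambda/(s(s+1))$ and $\Lambda'=\Lambda\otimes Q/(s+1)$. By (B.8),
$$(X\otimes Q)^T\Lambda'=Y\otimes(H+\Pi)=UV^T\otimes H+W'+\lambda'S',$$
where
$$W'=W\otimes H+\frac{Y\otimes(I-\Pi)}s,\qquad S'=S\otimes\operatorname{sgn}H+\frac{Y\otimes\Pi_0}{\lambda'}.$$

The matrix $Z_0=UV^T\otimes H$ is a partial isometry, with $Z_0^TW'=0$ and $W'Z_0^T=0$. Moreover, $\|W'\|=\max(\|W\|,\|Y\|/s)<1$. The two terms of $S'$ have disjoint supports. The second has entries of modulus at most $2\sqrt d\,(s+1)/s^2<1$. Finally, pairing $(X\otimes Q)^T\Lambda'$ with $C^\circ\otimes H$ gives $\|C^\circ\otimes H\|_*+\lambda'\|C^\circ\otimes H\|_1$. By Lemma A.1, this matrix solves (1).

*Uniqueness.* By the same lemma, a solution has no entries between different clusters, and none from $Q_1$ to $Q_1$ or from $Q_2$ to $Q_2$. In cluster $\ell$, its block with rows from $Q_1$ and columns from $Q_2$ has the form $(U_\ell\otimes Q_1^T)\,\Xi\,(V_\ell^T\otimes Q_2)$. Feasibility says that
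$$(s+1)(X_\ell U_\ell\otimes I)\,\Xi\,(V_\ell^T\otimes Q_2)=X_\ell\otimes Q_2 .$$
The factor to the left of $\Xi$ is injective, and the factor to its right is surjective. So $\Xi$ is determined. The other block is treated in the same way. □

## Table of symbols

| Symbol | Meaning |
|---|---|
| $n,\ d$ | Ambient dimension and subspace dimension |
| $L,\ m,\ N$ | Number of subspaces, points per subspace, and total points |
| $\delta$ | Lower bound on the mean squared sine of the principal angles |
| $\lambda,\ \tau$ | Weight of the ℓ₁ norm, and its rescaling $\lambda mc_d$ |
| $\mu_\ell,\ \sigma_\ell(t)$ | Reduced incoherence and thresholded singular value |
| $c_d$ | Mean absolute coordinate of a uniform unit vector |
| $r$ | Row scale $\sqrt{d/m}$ |
| $\varepsilon,\ \eta,\ \omega$ | Sampling error, solution error and overall error level |
| $C^\circ,\ U,\ V$ | Solution of (2), and bases of its column and row spaces |
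| $\Lambda,\ S,\ W$ | Dual matrix, and the entrywise and spectral parts of the certificate |
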